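# A Sharp Initialization Threshold for Bounded Backlog in On-Line Scheduling over a Fading Channel

Claude

*Autonomous unpublished manuscript*

***Abstract*—In this paper, we ask whether any buffer is large enough for the post-decision learning scheduler of Salodkar, Bhorkar, Karandikar and Borkar. We index its value table by the backlog $q$, and assume the Shannon power law with no peak rate limit and step sizes $n^{-\alpha}$, $1/2<\alpha<1$. The initial table has a critical growth rate, equal to $q^{2-\alpha}/\log q$ times an explicit constant that depends on neither the traffic nor the channel. If the table exceeds this rate by a factor larger than one and its increments tend to infinity, the backlog obeys a deterministic bound for all bounded arrivals and all channel sequences. The constant is sharp. For any smaller constant and any bounded i.i.d. traffic without idle slots, some nondecreasing table of that growth lets the backlog grow linearly with positive probability. The critical rate is polynomially smaller than the growth of the true value function, so a table can be both optimistic and safe. With per-state step sizes and an offset bounded below, this gap closes.**

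***Index Terms*—Energy Efficient Scheduling, Post-Decision State, Buffer Overflow, Optimistic Initialization**

## I. Introduction

A wireless transmitter saves energy by holding packets back until the channel is good and by sending them at a low rate. The price is a longer queue [2]. The best compromise depends on the statistics of the traffic and the channel, which are seldom known.

Salodkar, Bhorkar, Karandikar and Borkar [1] proposed learning this compromise on-line. Their scheduler keeps a table of values of *post-decision states*, acts greedily with respect to it, and corrects one entry per slot. The table starts at zero. The buffer is assumed to be so large that overflow can be ignored.

That assumption is harmless for a fixed stable policy, but a learner changes its policy as it moves. A visit to a large backlog raises the entry of that backlog, while the entries above it keep their initial values. An even longer queue can then look better than the present one. We therefore ask: *how fast must the initial table grow for some finite buffer to be large enough?*

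### A. Related Work

The power-delay trade-off was formulated in [2]. Neely [3] attains it up to logarithmic factors with a queue-based rule that keeps no value table. Post-decision learning is developed further in [4], [5], where many entries are updated in each slot.

The closest work is that of Ayesta, Foss, Jonckheere and Puricelli [6]. They prove that on-line Q-learning can make an infinite queueing system transient although a stabilizing policy exists. The tendency of raised entries to push an agent onward is also familiar from real-time search [7].

On the positive side, Chen and Meyn [8] show that model-based value iteration produces stable policies when it starts from a Lyapunov function, and that a zero start can be a poor choice. Learning schemes have been stabilized with a known fallback policy [9] or with a simulator [10]. We know of no earlier result that identifies the growth of the initial table needed by a one-entry learner.

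The algorithm of [1] indexes its step sizes by the slot number, a *global clock*. The theory of relative value iteration usually indexes them by visit counts, a *local clock* [11]. A global clock can destabilize average cost learning [12]. For the backlog, we find that it helps.

### B. Our Contributions

We determine the critical growth, including its constant, for the backlog-indexed table under both clocks. The guarantee above the threshold holds on every sample path with bounded arrivals. It uses no irreducibility, no exploration and no convergence of the iterates.

Under the global clock, the threshold is smaller by a factor of order $q^{-\alpha}$ than any Lyapunov function for the Lagrangian cost. Comparison with such a function therefore cannot reach it. We use instead the classical decomposition of a path at its last exits, and show that only two table updates matter at each exit.

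Sections II and III give the model and the question. Section IV states the threshold and Section V draws consequences. Section VI concludes, and the proofs are in the Appendix.

## II. System Model

Slots are numbered $n=1,2,\dots$, and the buffer is unlimited. Let $S_n$ be the backlog carried into slot $n$, with $S_1=0$. We refer to its possible values as *levels*. After $A_n\in\{0,\dots,A\}$ packets arrive, where $A\ge1$, the queue length is $Q_n=S_n+A_n$.

The transmitter observes the channel gain $X_n$, which lies in a finite set $\mathcal X\subset(0,\infty)$. It may send any number $u\le Q_n$ of packets, using power

$$P(x,u)=\frac{2^{\theta u}-1}{x}\tag{1}$$

when $X_n=x$. Here $\theta>0$ is the packet size in bits per channel use. We write $\bar P(u)=\max_xP(x,u)$ and $\underline P(u)=\min_xP(x,u)$.

An *input* is any sequence $(A_n,X_n)$. It need not be random unless we say so.

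## III. Problem Description

### A. The On-Line Algorithm

A *table* is a function $w:\{0,1,\dots\}\to[0,\infty)$ with $w(0)=0$. Its increments are $\Delta w(q)=w(q+1)-w(q)$. The scheduler starts from $V_1=w$ and $\lambda_1=0$, and in slot $n$ performs

$$S_{n+1}\in\arg\min_{0\le y\le Q_n}\{P(X_n,Q_n-y)+V_n(y)\},\tag{2}$$

$$Y_n=m_n+\lambda_n(Q_n-\delta)-g_n,\tag{3}$$

$$V_{n+1}(S_n)=(1-\gamma_n)V_n(S_n)+\gamma_nY_n,\tag{4}$$

$$\lambda_{n+1}=\Lambda[\lambda_n+e(n)(Q_n-\delta)].\tag{5}$$

Here $m_n$ is the minimum in (2), and ties are broken arbitrarily. The other entries are unchanged. The constant $\delta>0$ is the bound on the mean queue length, and $\Lambda$ projects onto $[0,L]$ with $L>0$. The steps $e(n)$ are positive, with $\sum_ne(n)=\infty$.

Fix $1/2<\alpha<1$. We consider two choices of the step size $\gamma_n$ and the offset $g_n$.

- **Global clock**, as in [1]: $\gamma_n=n^{-\alpha}$ and $g_n=V_n(0)$.
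- **Local clock**: $\gamma_n=\#\{m\le n:S_m=S_n\}^{-\alpha}$ and $g_n=\max\{V_n(0),-L\delta\}$. The floor $-L\delta$ is a lower bound on the Lagrangian cost of any slot.

The table in [1] is also indexed by the previous channel gain. For the i.i.d. channel assumed there, the exact value function does not depend on that coordinate, and we omit it. The two versions agree when the channel is static.

### B. Safe Tables

We call $w$ *safe* if there is a finite $B$ such that $Q_n\le B$ for every $n$, every input and every way of breaking ties. A buffer of size $B$ then never overflows. The zero table used in [1] is far from safe.

*Proposition 1:* If $w\equiv0$ and $A_n\ge1$ for all $n$, the scheduler never transmits a packet. This also holds for the table indexed by backlog and channel gain.

*Proof:* Suppose nothing has been sent before slot $n$, all entries are nonnegative and the offset is zero. Level $Q_n$ has not been visited, so its entry is zero and sending nothing is strictly best. The target is $Y_n=\lambda_n(Q_n-\delta)$. It is nonnegative, because $\lambda_n$ remains zero until the queue exceeds $\delta$. The reference entry can be updated only in slot 1, where the target is zero. The claim follows by induction. ■

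Overflow can of course be prevented by forcing transmissions at a cap. A cap, however, decides in advance which backlogs the scheduler may use, and the useful range depends on the unknown model.

## IV. The Critical Table

Define

$$(D(q),\nu)=\begin{cases}\big(L(2q)^{1-\alpha},\ 1-\alpha\big)&\text{for the global clock,}\\ (Lq,\ 1)&\text{for the local clock.}\end{cases}$$

For $q\ge2$, the *critical slope* and *critical table* are

$$\sigma(q)=\frac{\theta D(q)}{\nu\log_2q},\qquad w^*(q)=\frac{q\,\sigma(q)}{1+\nu}\sim\sum_{y=2}^q\sigma(y).$$

For the global clock this reads

$$w^*(q)=\frac{2^{1-\alpha}\theta L}{(1-\alpha)(2-\alpha)}\cdot\frac{q^{2-\alpha}}{\log_2q}.\tag{6}$$

For the local clock, $w^*(q)=\theta Lq^2/(2\log_2q)$. The results of this section hold for either clock, with its own $\sigma$ and $w^*$.

The threshold has a simple interpretation. A queue that climbs a steep table spends two slots at each level, and these raise the entry of level $q$ by about $D(q)$. Going back $k$ levels gains $k\Delta w$, but costs $D(q)$ plus the power for $k$ packets. That power is negligible until $k$ nears $\theta^{-1}\log_2D(q)$. Retreat therefore pays when the slope exceeds $\sigma(q)$. The first theorem shows that no input can make the queue climb more effectively than this.

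*Theorem 1:* If $\Delta w(q)\to\infty$ and $\limsup_{q\to\infty}w(q)/w^*(q)>1$, then $w$ is safe.

*Theorem 2:* Let $v$ be a nondecreasing table with $\Delta v(q)\to\infty$ and $\limsup_q\Delta v(q)/\sigma(q)<1$. Fix $a\in\{1,\dots,A\}$ and $x\in\mathcal X$. Choose $s\ge0$ so that $a-1$ is the unique minimizer of $P(x,u)-su$ over integers $u\ge0$, taking $s=0$ if $a=1$. For every sufficiently large $M$, the table

$$w(q)=sq+v\big((q-M)^+\big)\tag{7}$$

satisfies $w(q)\sim v(q)$, and there is an $n_0$ such that

$$Q_n=\frac n2+O(1)$$

for every input with $(A_n,X_n)=(a,x)$ for $n\le n_0$ and $A_n\ge1$ for $n>n_0$. If $a=1$, the condition on $X_n$ can be dropped.

Such an $s$ exists by strict convexity of $P(x,\cdot)$. Taking $\Delta v\sim c\sigma$ with $0<c<1$ gives unsafe tables with $w\sim cw^*$. The constant in Theorem 1 therefore cannot be lowered.

*Remark 1:* Suppose the input is i.i.d. and $(a,x)$ has positive probability. Under (7), every finite buffer overflows with positive probability. If there are no idle slots, the queue grows linearly with positive probability, at half a packet per slot whatever the arrival rate. If exactly one packet arrives in each slot, this happens surely, under any fading.

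Theorem 2 fixes the system and adapts the start of the table to it. A designer who does not know the channel must fix the table first, and the next result covers that case.

*Theorem 3:* Let $w$ be a convex table with $\Delta w(q)=o(\sigma(q))$. If one packet arrives in each slot and the channel is static with sufficiently small gain, then $Q_n\ge n/2$ for all $n$.

Theorems 1 and 3 settle the question for power tables.

*Corollary 1:* Let $c>0$ and $\rho\ge1$. Under the global clock, the table $cq^\rho$ is safe for every $A$ and every $\mathcal X$ if and only if $\rho\ge2-\alpha$. Under the local clock, this holds if and only if $\rho\ge2$.

*Remark 2:* For the simulation parameters of [1], namely $\alpha=0.7$ and $\theta=1$, formula (6) gives $w^*(q)\approx3.16\,Lq^{1.3}/\log_2q$. Under the global clock, the single table $q^{3/2}$ is safe for all the parameter values we allow.

## V. Optimism and Unbounded Arrivals

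We first compare the threshold with the function that the scheduler is trying to learn. For an i.i.d. input and a multiplier $\lambda>0$, the post-decision dynamic programming equation is

$$h(q)+\beta=\mathbf E\min_{0\le y\le q+A_1}\big\{P(X_1,q+A_1-y)+\lambda(q+A_1-\delta)+h(y)\big\}.\tag{8}$$

*Proposition 2:* If $h$ is bounded below and satisfies (8) for some constant $\beta$, then

$$h(q)\sim\frac{\theta\lambda q^2}{2\log_2q}.$$

The asymptotic lower bound still holds if the equality in (8) is replaced by $\ge$, as for a Lyapunov function.

Under the global clock, $w^*/h$ is therefore of order $q^{-\alpha}$. The safe table $q^{3/2}$ is optimistic for every model and every $\lambda>0$, in the sense that it lies below $h$ up to an additive constant. Under the local clock, the threshold equals the growth of $h$ at $\lambda=L$. The difference arises because a local clock takes a full step at each newly visited level, however late the visit.

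The bound on the backlog can also be made uniform enough in $A$ to cover Poisson traffic.

*Proposition 3:* Use the global clock and $w(q)=cq^\rho$, with $c>0$ and $\rho>2-\alpha$. For every input,

$$\sup_nQ_n\le C\,2^{4\theta A/(\rho-1)},$$

where $C$ does not depend on $A$. For i.i.d. Poisson arrivals and any channel sequence, $\max_{m\le n}Q_m\le n^{o(1)}$ almost surely.

## VI. Conclusions and Discussions

For the backlog-indexed post-decision scheduler, we have found how fast the initial table must grow to guarantee that a finite buffer suffices. A zero table gives no such guarantee. With the global clock of [1], the critical growth is of order $q^{2-\alpha}/\log q$, well below that of the value function.

These results concern the backlog only, and we do not claim that a safe table leads to the optimal policy. The case $w\sim w^*$ is undecided. For i.i.d. traffic with idle slots, we have not determined whether the overflow probability under (7) tends to zero as the buffer grows. We also leave open the threshold for tables that keep the channel coordinate, and for transmitters with a peak rate.

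## Appendix

### A. Proof of Theorem 1

We proceed in three steps. The first bounds the entries crudely, the second limits the speed of the queue, and the third controls the entries that a climbing queue leaves behind. Put

$$K(y)=\bar P(y+A)+L(y+A),\qquad C_1=\frac{L\delta+K(0)}{1-\alpha}.$$

*Lemma 1:* For all $n$ and $y$, we have $V_n(y)\le\max\{w(y),K(y)\}$ and $-\gamma_ng_n\le C_1$.

*Proof:* Emptying the buffer is an option in (2), and $g_n\ge V_n(0)$. Hence $Y_n\le K(S_n)$, which gives the first bound. In particular $g_n\le K(0)$.

For the local clock, the second bound follows from the floor. For the global clock, $Y_n\ge\inf V_n-L\delta-K(0)$, so

$$\inf V_{n+1}\ge\inf V_n-n^{-\alpha}(L\delta+K(0)).$$

Summing gives $g_n\ge-C_1n^{1-\alpha}$. Thus $-\gamma_ng_n\le C_1n^{1-2\alpha}\le C_1$. ■

Let $R_n=\max_{m\le n}S_m$ be the record level.

*Lemma 2:* Suppose $\Delta w(y)>\bar P(A)$ for all $y\ge y_*$. Once $R_n\ge y_*$, the record increases by at most one in a slot, and never in two consecutive slots. Consequently $S_n\le y_*+A+n/2$.

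*Proof:* Levels above $R_n$ still have their initial entries, and any that is available needs fewer than $A$ packets to be sent. Among them $R_n+1$ is therefore strictly best.

If $S_{n+1}=R_n+1$, the entry of this level is still the initial one when the decision of slot $n+1$ is taken. Staying there costs at most $\bar P(A)+w(S_{n+1})$, which is less than the entry of any higher level. Finally, the first record that is at least $y_*$ is below $y_*+A$. ■

Fix a slot $N>1$ at which a new record $R=S_N$ is set. Call $n\le N$ a *ladder slot* if $S_m>S_n$ for all $n<m\le N$. List the ladder slots as $n_0<\dots<n_r=N$, and let $y_i=S_{n_i}$. Then $0=y_0<\dots<y_r=R$, and

$$y_{i+1}\le S_{n_i+1}\le y_i+A.$$

Hence any $A$ consecutive levels in $[0,R]$ include a ladder level.

For $i<r$, put $F_i=V_{n_i+1}(y_i)$. This is the entry of level $y_i$ throughout slots $n_i+1,\dots,N$. Put $F_r=w(R)$.

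*Lemma 3:* If $y_i-y_j>A$, then

$$F_i\le F_j+\bar P(y_i-y_j+2A)+\kappa_iL(y_i+A)+2C_1,\tag{9}$$

where $\kappa_i=2(n_i-1)^{-\alpha}$ for the global clock and $\kappa_i=1$ for the local clock.

*Proof:* Write $n=n_i$, $y=y_i$ and $\ell=F_j+\bar P(y-y_j+2A)$. Since $y-y_j>A$, we have $i\ge j+2$. Level $y_j$ therefore has entry $F_j$ in slots $n-1$ and $n$, and it is an option in both. Comparing with it gives

$$m_t\le\ell\quad\text{for }t\in\{n-1,n\}\text{ whenever }Q_t\le y+2A.\tag{10}$$

If $i=r$, then $Q_{n-1}\le y+A$ and level $y$ has not yet been updated. Thus $F_r=V_{n-1}(y)\le m_{n-1}\le\ell$, which proves (9).

Now let $i<r$. We claim that $V_{n-1}(y)\le\ell$. If $Q_{n-1}\le y+2A$, this follows from (10). Otherwise

$$S_{n-1}\ge Q_{n-1}-A>y+A\ge S_{n+1}>y,$$

where the last inequality holds because $n$ is a ladder slot. Level $S_{n+1}$ was then an option in slot $n-1$, and it needed less power than the chosen level $y$. Its entry was not updated in that slot. Using (10) with $Q_n\le y+A$,

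$$V_{n-1}(y)\le V_{n-1}(S_{n+1})=V_n(S_{n+1})\le m_n\le\ell.$$

This proves the claim.

The entry $F_i$ arises from $V_{n-1}(y)$ by an update in slot $n$, preceded by one in slot $n-1$ if $S_{n-1}=y$. In each such slot $t$ we have $Q_t\le y+A$, so (10) gives

$$Y_t\le\ell+L(y+A)-g_t.$$

The total weight of these targets in $F_i$ is at most $\min\{1,\gamma_{n-1}+\gamma_n\}\le\kappa_i$. By Lemma 1, the offsets contribute at most $2C_1$. ■

We now prove the theorem. Lemma 2 applies for some $y_*$ and gives $n_i\ge2(y_i-y_*-A)$. Therefore, for either clock,

$$\kappa_iL(y_i+A)+2C_1\le(1+o(1))D(y_i)\quad\text{as }y_i\to\infty.$$

This estimate and those below are uniform in the input and in $N$.

Fix $\eta\in(0,1)$ and let

$$k(y)=\big\lfloor(1-\eta)\nu\,\theta^{-1}\log_2y\big\rfloor.\tag{11}$$

Then $\bar P(k(y)+2A)=O(y^{(1-\eta)\nu})=o(D(y))$. For a large ladder level $y_i$, choose a ladder level $y_j$ with

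$$k(y_i)-A<y_i-y_j\le k(y_i).$$

Lemma 3 gives $F_i-F_j\le(1+o(1))D(y_i)$. On the other hand,

$$\sum_{y_j<z\le y_i}\sigma(z)=(1-\eta+o(1))D(y_i).$$

So there is a constant $y_\eta$ such that, whenever $y_i\ge y_\eta$,

$$F_i-F_j\le(1-\eta)^{-2}\sum_{y_j<z\le y_i}\sigma(z).$$

Start from $i=r$ and repeat this step until the level falls below $y_\eta$. Lemma 1 bounds the last entry by a constant $C_\eta$. Every record level $R$ thus satisfies

$$w(R)\le C_\eta+(1-\eta)^{-2}\sum_{z=2}^R\sigma(z).\tag{12}$$

Since $\limsup w/w^*>1$, for small enough $\eta$ there is a level $R\ge y_*+A$ that violates (12). This level is never a record, and by Lemma 2 the record cannot skip it. Hence $Q_n<R+A$ for all $n$. ■

### B. Proofs of Theorems 2 and 3

We first estimate how much a steadily climbing queue raises the table.

*Lemma 4:* Let $w$ be nondecreasing, and fix $\varepsilon>0$ and $g\ge0$. Suppose that so far the backlog has only stayed put or risen by one, spending at most two slots at each level. Suppose level $y$ has been updated only with $\lambda_n=L$ and $g_n=g$. If $y$ is large enough, its entry exceeds $w(y)$ by at least $D(y)/3$ after one update, and by at least $(1-\varepsilon)D(y)$ after two.

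*Proof:* The next level is $y$ or $y+1$, and its entry is at least $w(y)$. Each target is therefore at least $w(y)+E$, where $E=L(y-\delta)-g>0$.

Under the local clock the first step size is one, so the excess is at least $E\sim D(y)$. Under the global clock the updates occur by slot $2y+2$, so their step sizes are at least $\gamma=(2y+2)^{-\alpha}$. The excess is at least $\gamma E\sim D(y)/2$ after one update, and at least $(2\gamma-\gamma^2)E\sim D(y)$ after two. ■

Put $k_1(y)=(1+\varepsilon)\nu\,\theta^{-1}\log_2y$, so that $k_1(y)\sigma(y)=(1+\varepsilon)D(y)$. The ratio $\underline P(k)/k$ is increasing, and at $k=k_1(y)$ it has order $y^{(1+\varepsilon)\nu}/\log y$. Hence, for large $y$,

$$\underline P(k)>\bar P(A)+k\sigma(y)\quad\text{for all }k>k_1(y).\tag{13}$$

*Proof of Theorem 2:* The relation $w\sim v$ holds because $v(q)/q\to\infty$ and $\Delta v(q)=o(q)$. Choose $\varepsilon\in(0,1/3)$ and $y_*$ so that $\sigma$ is increasing on $[y_*,\infty)$ and

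$$\bar P(A)<s+\Delta v(y)\le(1-3\varepsilon)\sigma(y)\quad\text{for }y\ge y_*.$$

Put $M'=M+y_*$ and $n_0=M+2y_*$.

We show by induction on the slot that the backlog climbs one level at a time, and that no entry falls below its initial value. It spends one slot at each level below $M$, one or two at each level in $[M,M')$, and exactly two at each later level. This pattern gives $Q_n=n/2+O(1)$. It also ensures that decisions at levels below $M'$ are taken by slot $n_0$.

*Levels $y<M$.* Sending $u$ packets costs at least $P(x,u)+s(y+a-u)$, with equality for $u=a-1$. The backlog therefore moves to $y+1$. If $a=1$, this is true for any channel gain.

The first update sets $V_2(0)=g:=P(x,a-1)+s$, which remains the offset from then on. Later targets equal $w(y)+\lambda_n(Q_n-\delta)$. These are at least $w(y)$, as in Proposition 1.

The multiplier reaches $L$ by a slot that does not depend on $M$, and stays there while the backlog does not decrease. For large $M$, Lemma 4 thus applies at every level $y\ge M/2$.

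*Levels $y\ge M$.* Moving to $y+1$ is possible and costs at most $\bar P(A)+w(y+1)$. Higher levels are strictly worse. For $y<M'$ this follows from $\Delta w\ge s$ and the choice of $s$. For $y\ge M'$ it follows from $\Delta w>\bar P(A)$.

Consider next an already updated level $z=y+1-k$, where $k\ge1$. Let $d(z)\ge0$ be the excess of its entry over $w(z)$. Moving to $z$ requires sending at least $k$ packets, so it is strictly worse than moving to $y+1$ provided that

$$\underline P(k)+d(z)>\bar P(A)+w(y+1)-w(z).\tag{14}$$

We verify (14) for large $M$ in three cases.

1. *$z<M'$.* Here $w(y+1)-w(z)\le sk+v(k+y_*)=O(k^2)$, uniformly in $M$. The power term alone gives (14) when $k\ge k_0$, for some $k_0$ independent of $M$. When $k<k_0$, the right side is bounded, while $z\ge M/2$ and $d(z)\ge D(z)/3$.

2. *$z=y\ge M'$.* Here $d(z)\ge D(y)/3$, while the right side is at most $\bar P(A)+\sigma(y)=o(D(y))$.

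3. *$M'\le z<y$.* Level $z$ has been updated twice, and $w(y+1)-w(z)\le(1-3\varepsilon)k\sigma(y)$. If $k>k_1(y)$, use (13). Otherwise $D(z)\sim D(y)$, and the right side of (14) is at most
$$\bar P(A)+(1-2\varepsilon)D(y)<(1-\varepsilon)D(z)\le d(z).$$

So the backlog either stays at $y$ or moves to $y+1$, and it must move in its second slot at $y$. In its first slot at a level $y\ge M'$ it stays, since staying costs at most $\bar P(A)+w(y)<w(y+1)$. This completes the induction. ■

*Proof of Theorem 3:* Let the gain be $x\le1$, and let $M$ be the first level with $\Delta w(M)\ge P(x,1)$, possibly infinite. Then $M\to\infty$ as $x\to0$. We again argue by induction on the slot, keeping all entries at or above their initial values.

At a level $y<M$, sending $u\ge1$ packets needs power

$$P(x,u)\ge uP(x,1)>w(y+1)-w(y+1-u).$$

So nothing is sent. The offset becomes $g=w(1)$. By convexity, later targets are at least $w(y+1)-w(1)\ge w(y)$. As before, Lemma 4 applies at levels $y\ge M/2$ once $x$ is small.

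At a level $y\ge M$, moving to $y+1$ needs no power. For an updated level $z=y+1-k$, convexity gives $w(y+1)-w(z)\le k\Delta w(y)$. Take $\varepsilon=1$ in the definition of $k_1$.

- If $k\le k_1(y)$, this difference is $o(D(y))$, which is less than $D(z)/3\le d(z)$.
- If $k>k_1(y)$, it is less than $P(1,k)\le P(x,k)$, by (13) for the static channel of gain one.

Both estimates are uniform in $x\le1$. Every updated level is thus strictly worse than $y+1$. The backlog never falls and spends at most two slots at each level, which gives $Q_n\ge n/2$. ■

### C. Proofs of Propositions 2 and 3

*Proof of Proposition 2:* Let $t(y)=\theta\lambda y/\log_2y$ and fix $\eta\in(0,1)$.

For the upper bound, take $k=k(q)$ from (11) with $\nu=1$. The option $y=q-k$ in (8) gives

$$h(q)-h(q-k)\le(1+o(1))\lambda q\le(1-\eta)^{-2}\sum_{q-k<y\le q}t(y)$$

for large $q$. Summing as in (12) and letting $\eta\to0$ proves the upper bound.

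For the lower bound, put $\psi(q)=(1-\eta)\sum_{y=2}^qt(y)$. There is a $q_0$ such that, for $z>q_0$ and $0\le u\le z$,

$$\underline P(u)+\lambda(z-\delta)-\beta\ge\max\{1,(1-\eta)u\,t(z)\}\ge\psi(z)-\psi(z-u).\tag{15}$$

Indeed, if $u\le(1+\eta)\theta^{-1}\log_2z$, then $(1-\eta)u\,t(z)\le(1-\eta^2)\lambda z$. For larger $u$, we have $\underline P(u)\ge u\,t(z)$.

Start from backlog $q>q_0$ and follow the minimizer in (8) until the first slot $T$ with $S_T\le q_0$. Let $c_n$ be the power in slot $n$ plus $\lambda(Q_n-\delta)$. Iterating (8), with equality or with $\ge$, gives

$$h(q)-\inf h\ge\mathbf E\sum_{n<\min(T,m)}(c_n-\beta)\quad\text{for every }m.$$

By (15), each summand is at least $1$ and at least $\psi(S_n)-\psi(S_{n+1})$. Hence $T$ is finite almost surely, and monotone convergence yields $h(q)-\inf h\ge\psi(q)-\psi(q_0)$. Now let $q\to\infty$ and then $\eta\to0$. ■

*Proof of Proposition 3:* Let $R>2A$ be a record level. Apply (9) repeatedly, starting from $i=r$ and choosing $A<y_i-y_j\le2A$, until the level is at most $2A$. This takes at most $R/A$ steps.

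Since $n_i-1\ge y_i/A$, each step has

$$\kappa_iL(y_i+A)\le4LA^\alpha R^{1-\alpha}.$$

The other terms in (9), and the bound of Lemma 1 at the last level, are $O(2^{4\theta A})$. Therefore

$$cR^\rho\le C'\,2^{4\theta A}R+4LR^{2-\alpha},$$

with $C'$ independent of $A$. Since $\rho>2-\alpha$, the first claim follows.

For Poisson arrivals, apply this bound to the first $n$ slots with $A=\max\{1,A_1,\dots,A_n\}$. By the Borel–Cantelli lemma, this maximum is $o(\log n)$ almost surely. ■

## References

[1] N. Salodkar, A. Bhorkar, A. Karandikar, and V. S. Borkar, "An On-Line Learning Algorithm for Energy Efficient Delay Constrained Scheduling over a Fading Channel," *IEEE Journal on Selected Areas in Communications*, vol. 26, no. 4, 2008.

[2] R. A. Berry and R. G. Gallager, "Communication over Fading Channels with Delay Constraints," *IEEE Transactions on Information Theory*, vol. 48, no. 5, pp. 1135–1149, 2002.

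[3] M. J. Neely, "Optimal Energy and Delay Tradeoffs for Multiuser Wireless Downlinks," *IEEE Transactions on Information Theory*, vol. 53, no. 9, 2007.

[4] N. Mastronarde and M. van der Schaar, "Fast Reinforcement Learning for Energy-Efficient Wireless Communications," arXiv:1009.5773, 2010.

[5] F. Fu and M. van der Schaar, "Structure-Aware Stochastic Control for Transmission Scheduling," arXiv:1003.2471, 2010.

[6] U. Ayesta, S. Foss, M. Jonckheere, and V. Puricelli, "On the Instability of Local Learning Algorithms: Q-Learning Can Fail in Infinite State Spaces," arXiv:2510.25572, 2025.

[7] R. E. Korf, "Real-Time Heuristic Search," *Artificial Intelligence*, vol. 42, pp. 189–211, 1990.

[8] R.-R. Chen and S. Meyn, "Value Iteration and Optimization of Multiclass Queueing Networks," *Queueing Systems*, vol. 32, pp. 65–97, 1999.

[9] B. Liu, Q. Xie, and E. Modiano, "RL-QN: A Reinforcement Learning Framework for Optimal Control of Queueing Systems," *ACM Transactions on Modeling and Performance Evaluation of Computing Systems*, vol. 7, 2022.

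[10] D. Shah, Q. Xie, and Z. Xu, "Stable Reinforcement Learning with Unbounded State Space," in *Proceedings of Learning for Dynamics and Control*, 2020.

[11] J. Abounadi, D. Bertsekas, and V. S. Borkar, "Learning Algorithms for Markov Decision Processes with Average Cost," *SIAM Journal on Control and Optimization*, vol. 40, pp. 681–698, 2001.

[12] D. Antrobius and S. Zhang, "On the Divergence of Differential Temporal Difference Learning without Local Clocks," arXiv:2605.06874, 2026.
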